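\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mythm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mycor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newcommand{\Pm}{P_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\WF}{WF}

\begin{document}

\title{Two Links Are Already Hard: A Complexity Dichotomy for
Approximate Equilibria of MIMO Energy Efficiency Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multicarrier MIMO network in which each link chooses its
transmit covariance matrix to maximize its own energy efficiency. Learning
schemes for this game are known to converge under stability assumptions. We ask
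when an approximate Nash equilibrium can be found efficiently without them.
Channels are static, direct channels are square and invertible, and running
times may depend polynomially on the dynamic range of the data and on the
inverse accuracy. In this model we classify the worst-case complexity by the
number of links, the number of antennas, and the spectral radius $\rho$ of the
usual interference matrix. The problem is solvable in polynomial time if the
number of links is bounded and, in addition, either $\rho\le1$ or the number of
antennas is bounded. It is PPAD-complete in every other case. In particular,
two links with many antennas on one carrier are hard, at inverse-polynomial
accuracy, when $\rho$ may exceed $1$ by any fixed margin. This also holds for
the classical MIMO rate game. With many links, the energy efficiency game is
hard under any positive bound on $\rho$, at a constant accuracy and a
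signal-to-noise ratio that depend on this bound. For a bounded number of links
with $\rho\le1$, incomplete or sporadic feedback of the interference
covariance, together with one-bit stopping messages, is enough.
\end{abstract}

\section{Introduction}

Non-cooperative games are a standard model for distributed resource allocation
in interference networks. Beginning with iterative waterfilling \cite{yu}, many
algorithms have been designed to bring selfish links to a Nash equilibrium (NE)
from local measurements.

The game studied here is played by MIMO links that tune their covariance
matrices to maximize energy efficiency (EE), the ratio of rate to consumed
power. Mertikopoulos \emph{et al.} \cite{mxl} treated it with matrix
exponential learning (MXL). Li and Assaad \cite{li} showed that MXL tolerates
two reductions of the feedback: sending a random part of the gradient matrix,
or sending the whole matrix at random times. Their results assume that the NE
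is globally stable, a property that is not derived from the channels.

Other guarantees are conditional too. For the rate game with invertible direct
channels, Scutari, Palomar and Barbarossa \cite{unified,iwfa} proved that
iterative waterfilling converges when the spectral radius $\rho$ of an
interference matrix is below $1$. Hong and Luo \cite{hong} single out the
removal of this restriction as a direction for future work. Sufficient
conditions for the EE game appear in \cite{stupia,thiran}. Maximizing the
\emph{sum} rate is NP-hard \cite{luo}, but that result does not concern
equilibria, which always exist. It is therefore natural to ask whether a better
algorithm, or more feedback, could remove these conditions.

We answer this question in the worst case, for static channels with square
invertible direct channels. Running times are allowed to be polynomial in the
dynamic range and in the inverse accuracy. There are three parts.

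\emph{i}) Two links on one carrier can encode an arbitrary bimatrix game. As
the number of antennas grows, finding a NE to inverse-polynomial accuracy is
thus PPAD-hard, for EE and for rate. This holds with well-conditioned direct
channels and $\rho\le1+\delta$, for any $\delta>0$.

\emph{ii}) With many links, no bound on $\rho$ helps the EE game. It is
PPAD-hard with one antenna per node and two carriers, at a constant accuracy
and signal-to-noise ratio that depend on the bound. On the same networks,
iterative waterfilling for the rate game is a contraction.

\emph{iii}) The remaining cases, with boundedly many links and either
$\rho\le1$ or boundedly many antennas, are solvable in polynomial time. When
$\rho\le1$, either feedback pattern of \cite{li} can be used, provided that the
links also exchange stopping bits.

To our knowledge, the complexity of the two-link MIMO game and that of the EE
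game were both open. Part \emph{i}) is the main difficulty. With diagonal
channels, two links form an isolated pair of variables on each carrier, and the
pairs interact only through two water levels. Matrix channels allow more, but
each link still reaches the other through a single congruence
$\m X\mapsto\m A\m X\m A^\dagger$. Copies of a signal made in this way are
fully correlated, and the correlations can sustain unwanted equilibria. We show
that an eigenmode to which waterfilling gives \emph{no power} removes this
obstacle. It lets a round trip through the other link act as a signed sum of
three congruences. Two of them suppress correlations and the third carries the
payoffs.

Section~\ref{sec:model} gives the model and states the classification.
Sections~\ref{sec:two} and~\ref{sec:many} treat two links and many links.
Section~\ref{sec:easy} presents the algorithms and Section~\ref{sec:concl}
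concludes. Proofs are collected in the Appendix.

We write $\|\m X\|$ for the spectral norm, $\|\m X\|_F$ for the Frobenius norm,
and $\langle\m X,\m Y\rangle=\tr(\m X\m Y)$ for Hermitian matrices. The matrix
$\m X_+$ is obtained from $\m X$ by replacing negative eigenvalues with zero.
It is the projection of $\m X$ onto the positive semidefinite cone, so
$\m X\mapsto\m X_+$ is nonexpansive in $\|\cdot\|_F$. Logarithms are natural.

\section{System Model and Main Result}\label{sec:model}

\subsection{Problem formulation}

There are $K\ge2$ links and $S$ carriers, and every node has $N$ antennas. The
channel from transmitter $j$ to receiver $k$ is
$\m H_{jk}=\diag(\m H_{jks})_{s=1}^S$, with
$\m H_{jks}\in\mathbb C^{N\times N}$. Transmitter $k$ chooses
$\m Q_k=\diag(\m Q_{ks})_{s=1}^S\succeq0$ with $\tr\m Q_k\le\Pm$. Its rate is
\begin{align}
r_k(\m Q)={}&\log\det\Big(\m I+\sum_j\m H_{jk}\m Q_j\m H_{jk}^\dagger\Big)
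\nonumber\\
&-\log\det\Big(\m I+\sum_{j\ne k}\m H_{jk}\m Q_j\m H_{jk}^\dagger\Big).
\label{eq:rate}
\end{align}
Its utility is $u_k=r_k/(\Pc+\tr\m Q_k)$ in the \emph{EE game}, where $\Pc$ is
the circuit power, and $u_k=r_k$ in the \emph{rate game}. Both are continuous,
and quasi-concave in $\m Q_k$, so a NE exists \cite{debreu}.

\begin{mydef}
The \emph{regret} of link $k$ at a feasible profile $\m Q$ is
$\max_{\m Z}u_k(\m Z,\m Q_{-k})-u_k(\m Q)$, where $\m Z$ ranges over feasible
actions. For $0<\varepsilon\le1$, an \emph{$\varepsilon$-NE} is a feasible
profile at which every regret is at most $\varepsilon$.
\end{mydef}

We make two assumptions.

\emph{A1}. The channels are static, every $\m H_{kk}$ is invertible, and all
data have rational real and imaginary parts.

\emph{A2}. An integer $L$, the dynamic range, is given. It bounds all
$\|\m H_{jk}\|$ and $\|\m H_{kk}^{-1}\|$, as well as $\Pc$, $\Pm$ and their
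inverses.

Put $\m G_{jk}=\m H_{kk}^{-1}\m H_{jk}$. The equalized covariance of noise and
interference at receiver $k$ is
\[
\m R_k(\m Q)=(\m H_{kk}^\dagger\m H_{kk})^{-1}
+\sum_{j\ne k}\m G_{jk}\m Q_j\m G_{jk}^\dagger ,
\]
and $r_k=\log\det(\m R_k+\m Q_k)-\log\det\m R_k$. As in \cite{unified,iwfa},
the interference matrix $\bs\Sigma$ has entries $\Sigma_{kj}=\|\m G_{jk}\|^2$
for $j\ne k$ and zero diagonal. We denote its spectral radius by $\rho$. For
two links, $\rho=\|\m G_{12}\|\,\|\m G_{21}\|$.

\subsection{Best responses}

For Hermitian $\m R$ and $\pi\ge0$, let $\WF_\pi(\m R)=(\mu\m I-\m R)_+$, where
the water level $\mu$ makes the trace equal to $\pi$. It is classical that
$\WF_\pi(\m R_k)$ is the unique maximizer of the rate at power $\pi$, and that
$(\mu\m I-\m R_k)_+$ maximizes $r_k-\tr\m Q_k/\mu$ over $\m Q_k\succeq0$.

Moreover, $\WF_\pi(\m R)$ is the projection of $-\m R$ onto the positive
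semidefinite matrices of trace $\pi$ \cite{unified}. Changing $\pi$ changes it
by a semidefinite matrix. Hence
\begin{equation}\label{eq:wflip}
\|\WF_\pi(\m R)-\WF_{\pi'}(\m R')\|_F\le\|\m R-\m R'\|_F+|\pi-\pi'|.
\end{equation}
The next lemma collects elementary facts. Its first part is the known form of
the EE best response \cite{stupia,thiran}.

\begin{lem}\label{lem:basic}
Let $\lambda_i$ be the eigenvalues of $\m R_k(\m Q)$, and put
\[
\psi(\mu)=\sum_{i:\lambda_i<\mu}\int_{\lambda_i}^{\mu}\log(y/\lambda_i)\,dy .
\]
\emph{(a)} The EE best response is $(\mu\m I-\m R_k)_+$. Here $\mu$ is the root
of $\psi(\mu)=\Pc$ if the resulting power is at most $\Pm$, and the level of
power $\Pm$ otherwise.

\emph{(b)} In either game, if link $k$ has regret at most $\varepsilon$, then
the Frobenius distance from $\m Q_k$ to its best response is at most
$(\|\m R_k\|+\Pm)\sqrt{2(1+\Pc+\Pm)\varepsilon}$.

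\emph{(c)} Replacing the channels $\m H$ by any $\m H'$ changes $r_k(\m Q)$ by
at most $4\sqrt{\Pm}\sum_j\|\m H_{jk}-\m H'_{jk}\|_F$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

\subsection{Classification}

\emph{Polynomial time} will mean polynomial in the input length, $L$ and
$1/\varepsilon$. In other words, $L$ and $1/\varepsilon$ are written in unary.
PPAD \cite{papa} is the class of search problems for which approximating a
Brouwer fixed point is complete. Its complete problems are widely believed to
have no polynomial-time algorithm.

\begin{mythm}\label{thm:main}
Fix bounds $\bar K\in\{2,3,\dots,\infty\}$, $\bar N\in\{1,2,\dots,\infty\}$ and
$\bar\rho\in(0,\infty]$. Consider the networks satisfying A1--A2 with
$K\le\bar K$, $N\le\bar N$, $\rho\le\bar\rho$ and any number of carriers. An
$\varepsilon$-NE of the EE game can be found in polynomial time if
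\[
\bar K<\infty\quad\text{and}\quad
(\bar N<\infty\ \text{ or }\ \bar\rho\le1).
\]
For every other choice of the bounds, the problem is PPAD-complete.
\end{mythm}
\begin{IEEEproof}
The algorithms are those of Theorems~\ref{thm:weak} and~\ref{thm:few}.
Theorem~\ref{thm:two} gives hardness when $\bar N=\infty$ and $\bar\rho>1$, and
Theorem~\ref{thm:many} gives it when $\bar K=\infty$. Membership in PPAD is
shown in Appendix~\ref{app:member}.
\end{IEEEproof}

\section{Networks with Two Links}\label{sec:two}

This section establishes our central result.

\begin{mythm}\label{thm:two}
Fix $\delta>0$. In the EE game and in the rate game, finding an $N^{-6}$-NE is
PPAD-hard for networks with $K=2$, $S=1$, $\rho\le1+\delta$ and $N$ part of the
input. This holds even if all channels are real with norm at most $2$, the
singular values of the direct channels are at least $1/3$, and
$\Pc,\Pm\in[N,6N]$.
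\end{mythm}
\begin{IEEEproof}
See Appendix~\ref{app:two}, which uses the three lemmas below.
\end{IEEEproof}

Together with Theorem~\ref{thm:weak}, this shows that $\rho=1$ is the exact
computational threshold for two links, for both utilities. The power limit is
inactive at the best responses of the hard EE instances.

\subsection{Response of a link with an inactive mode}

Suppose for now that the water levels are frozen. Fix $0<t\le1/2$ and put
\[
\m C=\diag(1,3,-1),\qquad\m v=(1,t,t)^{\mathsf T}.
\]
Consider three modes whose noise levels lie $1$ below, $3$ below and $1$ above
the water level. Their response to interference of power $x\ge0$ from direction
$\m v$ is
\[
F(x)=(\m C-x\m v\m v^{\mathsf T})_+ .
\]

\begin{lem}\label{lem:gadget}
Let $\m J=\diag(\m v)\bs\Lambda\diag(\m v)$, where
\[
\bs\Lambda=\begin{pmatrix}1&1&1/2\\1&1&3/4\\1/2&3/4&0\end{pmatrix}.
\]
Write $F(x)=\m C_+-x\m J+E(x)$ and $m(x)=\min\{x^2,x\}$. For all $x\ge0$,
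\[
\|E(x)\|\le36\,m(x),\qquad E_{11}(x)\ge\frac{t^2}{16}\,m(x).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:gadget}.
\end{IEEEproof}

The linear term is an instance of the Daleckii--Krein formula, and $\bs\Lambda$
is the Loewner matrix of $x\mapsto x_+$ \cite{bhatia}. If all three modes were
active, $\bs\Lambda$ would have rank one. Here instead
\begin{equation}\label{eq:signature}
\bs\Lambda=\m a_1\m a_1^{\mathsf T}+\m a_2\m a_2^{\mathsf T}
-\m a_3\m a_3^{\mathsf T},
\end{equation}
with $\m a_1=(1,1,\frac12)^{\mathsf T}$, $\m a_2=(0,\frac12,0)^{\mathsf T}$ and
$\m a_3=(0,-\frac12,\frac12)^{\mathsf T}$.

For an $n\times n$ matrix $\m X\succeq0$ with spectral decomposition
$\sum_jx_j\m u_j\m u_j^\dagger$, define
$F(\m X)=\sum_jF(x_j)\otimes\m u_j\m u_j^\dagger$, and define $E(\m X)$ in the
same way. With $\m A=\m v\otimes\m I_n$,
\begin{align}
F(\m X)&=(\m C\otimes\m I-\m A\m X\m A^{\mathsf T})_+\nonumber\\
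&=\m C_+\otimes\m I-\m J\otimes\m X+E(\m X).\label{eq:lift}
\end{align}
Given any real $n\times n$ matrices $\m T_1,\m T_2,\m T_3$, take the return
channel
\begin{equation}\label{eq:B}
\m B=\Big[\,\m T_1-3\m T_2-\m T_3,\ \ \tfrac2t\m T_2,\ \
\tfrac2t(\m T_2+\m T_3)\Big].
\end{equation}
Its blocks satisfy $\sum_i(\m a_l)_iv_i\m B_i=\m T_l$ for $l=1,2,3$. By
\eqref{eq:signature},
\begin{equation}\label{eq:three}
\m B(\m J\otimes\m X)\m B^{\mathsf T}=\m T_1\m X\m T_1^{\mathsf T}
+\m T_2\m X\m T_2^{\mathsf T}-\m T_3\m X\m T_3^{\mathsf T}.
\end{equation}

\subsection{Encoding a bimatrix game}

We use the following result of Chen, Deng and Teng \cite[Thm.~1.2]{cdt}. Given
payoff matrices $\m U,\m V\in[0,1]^{d\times d}$, it is PPAD-hard to find mixed
strategies at which neither player can gain more than $1/d$ by deviating.

Let $n=2d$ and $\xi=1/(1200d)$, let $\m 1$ be the all-ones vector, and put
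\[
\m W=\begin{pmatrix}
3\,\m 1\m 1^{\mathsf T}&2\,\m 1\m 1^{\mathsf T}-\m U\\
2\,\m 1\m 1^{\mathsf T}-\m V^{\mathsf T}&3\,\m 1\m 1^{\mathsf T}
\end{pmatrix}\in[1,3]^{n\times n}.
\]
The next lemma is a quantitative form of the classical passage from games to
linear complementarity \cite{lh}.

\begin{lem}\label{lem:lcp}
Suppose that $\m z=(\m x,\m y)\in\mathbb R^d\times\mathbb R^d$ satisfies
\begin{equation}\label{eq:lcp}
\m z\ge0,\quad\m W\m z\ge(1-\xi)\m 1,\quad
\m z^{\mathsf T}\m W\m z\le\m 1^{\mathsf T}\m z+\xi .
\end{equation}
Then $\m x$ and $\m y$ are nonzero, and at the strategies obtained by
normalizing them neither player can gain more than $1/d$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:lcp}.
\end{IEEEproof}

Choose the inverse-polynomial parameters
\[
\theta=\frac{t^3}{20000\,n^2},\quad
\tau=\frac{\theta^2\xi^2}{1200\,n^4},\quad
\kappa=\frac{\tau\xi}{300},\quad
\zeta=\frac{\xi\tau\kappa^2}{18\,n}.
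\]
Let $\Omega_{ij}=\sqrt{W_{ij}}$, and define $\m B$ by \eqref{eq:B} with
\[
\m T_1=\diag(\cos j\theta)_{j=1}^n,\qquad
\m T_2=\diag(\sin j\theta)_{j=1}^n,
\]
and $\m T_3=\sqrt\tau\,\bs\Omega$. Finally, put
\begin{align*}
\m D&=\tau\kappa\m I+\m B(\m C_+\otimes\m I)\m B^{\mathsf T},\\
\Phi(\m X)&=\m D-\m BF(\m X)\m B^{\mathsf T}.
\end{align*}
In the network, link~2 will play $\m X$, link~1 will answer with $F(\m X)$, and
the best response of link~2 will then be $\Phi(\m X)_+$.

\begin{lem}\label{lem:core}
We have $\|\m B\|\le1+t^2/1000$ and $0\preceq\m D\preceq4\m I$. If a complex
matrix $\m X\succeq0$ satisfies $\|\m X-\Phi(\m X)_+\|_F\le\zeta$, then the
diagonal $\m z$ of $\m X/\kappa$ satisfies \eqref{eq:lcp}.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:core}.
\end{IEEEproof}

\begin{remark}
The matrices $\m T_1,\m T_2$ form a phase-damping channel in the sense of
quantum information \cite{nc}: they preserve the diagonal and shrink every
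other entry. Damping and payoffs are both very weak, so the round trip is
nearly the identity and $\rho$ stays close to $1$. Weakness does no harm,
because at a fixed point the identity cancels. Note also that
Lemma~\ref{lem:core} does not assume that $\m X$ is small. The lower bound on
$E_{11}$ excludes fixed points outside the range of the linearization.
\end{remark}

\section{Networks with Many Links}\label{sec:many}

In the rate game every link spends its whole budget, and \eqref{eq:wflip} gives
a contraction when $\rho<1$. In the EE game the total power responds to
interference, and at high signal-to-noise ratio it responds strongly to very
little. This amplification can compensate for any attenuation in the cross
channels.

\begin{mythm}\label{thm:many}
For every $\bar\rho>0$ there are constants $\varepsilon>0$ and $L$ such that
finding an $\varepsilon$-NE of the EE game is PPAD-hard for networks with
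$N=1$, $S=2$, dynamic range $L$ and $K$ part of the input. This holds even if
each receiver has at most two interferers and every row sum of $\bs\Sigma$ is
at most $\bar\rho$, so that $\rho\le\bar\rho$.
\end{mythm}
\begin{IEEEproof}
See Appendix~\ref{app:many}.
\end{IEEEproof}

Both hardness results allow the algorithm to know every channel. They therefore
limit learning, however much information is exchanged. Call a scheme
\emph{efficient} if $T$ of its iterations can be simulated in randomized time
polynomial in $T$ and the size of the network. Examples are finite-precision
implementations of iterative waterfilling, of MXL, and of the two variants in
\cite{li}.

\begin{mycor}\label{cor:learn}
Assume that PPAD-complete problems have no randomized polynomial-time
algorithm. Take the class of networks and the accuracy $\varepsilon$ of
Theorem~\ref{thm:two} or of Theorem~\ref{thm:many}. No efficient scheme visits
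an $\varepsilon$-NE within polynomially many iterations, with probability at
least $1/2$, on every network of the class. The same holds at accuracy
$\varepsilon/2$ for the ergodic utilities, if centered Gaussian fading of
sufficiently small inverse-polynomial variance is added to the channels.
\end{mycor}
\begin{IEEEproof}
Otherwise one could simulate the scheme, decode every iterate, and test the
result against the instance from which the reduction starts. By
Lemma~\ref{lem:basic}(c), sufficiently weak fading changes all utilities by at
most $\varepsilon/4$. An $\varepsilon/2$-NE of the ergodic game is then an
$\varepsilon$-NE of the static one.
\end{IEEEproof}

\section{Tractable Networks}\label{sec:easy}

\subsection{Weak interference with incomplete or sporadic feedback}

We let receiver $k$ measure and feed back $\m R_k$, which has the same size as
the gradient. The feedback follows one of the two patterns of \cite{li}, with a
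probability $p\in(0,1]$ and independently of the past.

\emph{S1}. Each entry on or above the diagonal of each block is sent with
probability $p$. It also determines the conjugate entry.

\emph{S2}. The whole matrix is sent with probability $p$.

A NE of the EE game is a NE of a rate game with unknown budgets, a viewpoint
also taken in \cite{stupia,thiran}. We search over these budgets. The scheme
has a damping parameter $\alpha$, a mesh $\Delta$ and a phase length $T$. It
cycles in an agreed order through the vectors
$\bs\pi\in(\Delta\mathbb Z\cap[0,\Pm])^K$, with one phase for each.

At the start of a phase, transmitter $k$ sets $\widehat{\m R}_k(0)=0$. At
iteration $\ell=0,\dots,T$ it plays
\[
\m Q_k(\ell)=\WF_{\pi_k}\big((1-\alpha)\widehat{\m R}_k(\ell)\big).
\]
It forms $\widehat{\m R}_k(\ell+1)$ by overwriting the entries of
$\widehat{\m R}_k(\ell)$ with those entries of $\m R_k(\m Q(\ell))$ that it
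receives. Receiver $k$ knows what it has sent, so it can reproduce
$\m Q_k(T)$. It computes its regret at $\m Q(T)$ to within $\varepsilon/4$ and
broadcasts one bit, saying whether the result is at most $3\varepsilon/4$. The
scheme stops when all the answers are positive.

\begin{mythm}\label{thm:weak}
Assume A1--A2 and $\rho\le1$. In either game, and under S1 or S2, the
parameters can be chosen from $K,S,N,L,p,\varepsilon$ so that the scheme stops
almost surely, and does so at an $\varepsilon$-NE. The expected number of
iterations is $(KSNL/(p\varepsilon))^{O(K^2)}$. For $p=1$ the scheme is
deterministic.
\end{mythm}
\begin{IEEEproof}
See Appendix~\ref{app:weak}.
\end{IEEEproof}

Neither uniqueness nor stability of the NE is assumed. By
Theorem~\ref{thm:many}, a bound polynomial in $K$ is not to be expected for the
EE game.

\subsection{Few antennas with arbitrary interference}

When $K$ and $N$ are bounded, the carriers interact through boundedly many
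totals. A centralized dynamic program of the knapsack type can enumerate them.

\begin{mythm}\label{thm:few}
Assume A1--A2. For any $\rho$, an $\varepsilon$-NE of the EE game can be
computed in time $(KSNL/\varepsilon)^{O(KN^2)}$ times a polynomial in the input
length.
\end{mythm}
\begin{IEEEproof}
See Appendix~\ref{app:few}.
\end{IEEEproof}

Thus carriers cannot replace antennas in Theorem~\ref{thm:two}, unless PPAD is
solvable in polynomial time.

\section{Conclusion}\label{sec:concl}

For static networks with square invertible direct channels, we have determined
which bounds on links, antennas and interference make approximate EE equilibria
computable in time polynomial in the size, the dynamic range and the inverse
accuracy. For two links with many antennas, the threshold is $\rho=1$, for EE
as for rate. Up to this value, reduced feedback and stopping bits suffice.
Beyond it the problem is PPAD-hard even with full channel knowledge. With many
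links the EE game has no such threshold.

These are worst-case statements, and the polynomials in the algorithms and in
the two-link reduction have high degree. We have not determined whether two
links remain hard at constant relative accuracy, or under zero-mean Rayleigh
fading.

\appendix

Below, $O^*(\Delta)$ denotes a quantity bounded by $\Delta$ times a fixed
polynomial in $K,S,N,L$. By A2,
$L^{-2}\m I\preceq\m R_k\preceq KL^5\m I$. Each log-determinant in
\eqref{eq:rate} has a gradient in $\m Q_j$ of norm at most $L^2$. It follows
that the utilities, their gradients and the regrets are Lipschitz in $\m Q$
with constant $O^*(1)$. Logarithms, eigenvalues and projections can be computed
to inverse-polynomial accuracy in polynomial time, which is all we need.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) A best response maximizes the rate at its own power, so it has the
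waterfilling form. At level $\mu$ the power is $\pi=\sum_i(\mu-\lambda_i)_+$
and the rate is $r=\sum_i(\log(\mu/\lambda_i))_+$. Hence $dr/d\pi=1/\mu$ and
$\psi(\mu)=\mu r-\pi$, which gives
\[
\frac{d}{d\pi}\,\frac{r}{\Pc+\pi}=\frac{\Pc-\psi(\mu)}{\mu(\Pc+\pi)^2}.
\]
As $\psi$ increases from $0$ to $\infty$ on $[\min_i\lambda_i,\infty)$, the
claim follows.

(b) Let $u^*$ be the optimal EE and put
$g(\m Z)=r_k(\m Z,\m Q_{-k})-u^*(\Pc+\tr\m Z)$. The maximum of $g$ over the
feasible set is $0$, attained at the best response, and
$g(\m Q_k)\ge-(\Pc+\Pm)\varepsilon$. The second derivative of $g$ in a
direction $\m Y$ is
\[
-\big\|(\m R_k+\m Z)^{-\frac12}\m Y(\m R_k+\m Z)^{-\frac12}\big\|_F^2
\le-\frac{\|\m Y\|_F^2}{(\|\m R_k\|+\Pm)^2}.
\]
Strong concavity gives the bound. For the rate game, apply the same argument to
$r_k$.

(c) Let $\bs\Theta$ be either matrix under a determinant in \eqref{eq:rate}. If
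it involves $\m H_{jk}$, the gradient of $\log\det\bs\Theta$ in $\m H_{jk}$ is
$2\bs\Theta^{-1}\m H_{jk}\m Q_j$. Since
$\m H_{jk}\m Q_j\m H_{jk}^\dagger\preceq\bs\Theta\preceq\bs\Theta^2$, we have
$\|\bs\Theta^{-1}\m H_{jk}\m Q_j^{1/2}\|\le1$. The gradient thus has Frobenius
norm at most $2\sqrt{\Pm}$.

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

Put $G(x)=(x\m v\m v^{\mathsf T}-\m C)_+$, so that
$F(x)=\m C-x\m v\m v^{\mathsf T}+G(x)$. Note that $\|\m v\|^2\le3$.

For $0\le x\le1/6$, the eigenvalues of $x\m v\m v^{\mathsf T}-\m C$ are within
$1/2$ of $-1$, $-3$ and $1$. Therefore
\[
G(x)=\frac1{2\pi\mathrm i}\oint_{|w-1|=1}
w\,(w\m I+\m C-x\m v\m v^{\mathsf T})^{-1}\,dw .
\]
On the contour, $|w|\le2$ and $\|(w\m I+\m C)^{-1}\|\le1$. Expand the resolvent
in powers of $x$. The linear term gives
\[
G'(0)_{ij}=v_iv_j\operatorname*{Res}_{w=1}
\frac{w}{(w+C_{ii})(w+C_{jj})}.
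\]
The residue is $1/2$ for $\{i,j\}=\{1,3\}$, $1/4$ for $\{i,j\}=\{2,3\}$, $1$
for $i=j=3$, and $0$ otherwise. Thus $\m v\m v^{\mathsf T}-G'(0)=\m J$ and
\[
E(x)=G(x)-G(0)-xG'(0).
\]
The higher terms of the series give
$\|E(x)\|\le2(3x)^2/(1-3x)\le36x^2$ for $x\le1/6$. For all $x\ge0$,
nonexpansiveness gives $\|G(x)-G(0)\|_F\le3x$, hence $\|G'(0)\|_F\le3$ and
$\|E(x)\|\le6x$. Together these prove the upper bound.

Since $G_{11}(0)=G'_{11}(0)=0$, we have $E_{11}=G_{11}$. Let $x>0$, and let
$\lambda\in[1,1+3x]$ be the largest eigenvalue of
$x\m v\m v^{\mathsf T}-\m C$. This matrix has positive off-diagonal entries. By
the Perron--Frobenius theorem, $\lambda$ has a unit eigenvector $\m u$ with
positive entries, so $\m v^{\mathsf T}\m u\ge t$. The first row of the
eigenvalue equation gives
$u_1=x\,\m v^{\mathsf T}\m u/(\lambda+1)\ge xt/(2\lambda)$. Hence
\[
G_{11}(x)\ge\lambda u_1^2\ge\frac{t^2x^2}{4(1+3x)}\ge\frac{t^2}{16}\,m(x).
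\]

\subsection{Proof of Lemma~\ref{lem:lcp}}\label{app:lcp}

Let $s_1=\m 1^{\mathsf T}\m x$, $s_2=\m 1^{\mathsf T}\m y$ and
$\sigma=s_1+s_2$. The entries of $\m W$ lie in $[1,3]$, so \eqref{eq:lcp} gives
$\sigma^2\le\sigma+\xi$ and $3\sigma\ge1-\xi$. Thus $1/4\le\sigma\le2$. The
slack $\m w=\m W\m z-(1-\xi)\m 1$ is nonnegative and satisfies
$\m z^{\mathsf T}\m w\le\xi(1+\sigma)\le3\xi$. For $i\le d$,
\begin{align*}
w_i&=3s_1+2s_2-(\m U\m y)_i-(1-\xi),\\
w_{d+i}&=2s_1+3s_2-(\m V^{\mathsf T}\m x)_i-(1-\xi).
\end{align*}
Assume by symmetry that $s_1\ge s_2$, so $s_1\ge1/8$. The second line gives
$1-\xi\le2s_1+3s_2$, and the first then gives $w_i\ge s_1-2s_2$. Hence
$s_1(s_1-2s_2)\le3\xi$, and $s_2\ge(1/8-24\xi)/2\ge1/20$.

The first line also shows that $\max_j(\m U\m y)_j-(\m U\m y)_i\le w_i$. At
$(\m x/s_1,\m y/s_2)$, the row player can therefore gain at most
\[
\frac{\sum_{i\le d}x_iw_i}{s_1s_2}\le1200\,\xi=\frac1d .
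\]
The second line gives the same bound for the column player.

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

\subsubsection{Norms}
We have $\|\bs\Omega\|^2\le3n^2$, so each of $\|\m T_1-\m I\|$, $\|\m T_2\|$
and $\|\m T_3\|$ is at most $n\theta$. Write $\m B=[\m I,0,0]+\m B'$. By
\eqref{eq:B},
\begin{equation}\label{eq:Bsmall}
\|\m B'\|\le\frac{11n\theta}{t}\le\frac{t^2}{1728\,n}.
\end{equation}
This gives the bound on $\m B$. The bound on $\m D$ follows from
$\|\m C_+\|=3$.

\subsubsection{Sign of the remainder}
Let $\bar x=\|\m X\|$. Since $m$ is increasing,
$\|E(\m X)\|\le36\,m(\bar x)$. The leading block of $E(\m X)$ is
$E_{11}(\m X)$, and
\[
\langle\m X,E_{11}(\m X)\rangle=\sum_jx_jE_{11}(x_j)
\ge\frac{t^2}{16}\,\bar x\,m(\bar x).
\]
The terms of $\m BE(\m X)\m B^{\mathsf T}$ that contain $\m B'$ have total norm
at most $108\|\m B'\|m(\bar x)$. Using $\tr\m X\le n\bar x$ and
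\eqref{eq:Bsmall}, we obtain, for every $\m X\succeq0$,
\begin{equation}\label{eq:sign}
\langle\m X,\m BE(\m X)\m B^{\mathsf T}\rangle\ge0 .
\end{equation}

\subsubsection{Approximate complementarity}
Write $\Phi=\Phi(\m X)$ and $\Phi_-=\Phi_+-\Phi\succeq0$. Since
$0\preceq F(\m X)\preceq3\m I$, we have $-4\m I\preceq\Phi\preceq4\m I$, and so
$\|\m X\|\le5$. Now $\m X-\Phi=(\m X-\Phi_+)+\Phi_-$ and
$\langle\Phi_+,\Phi_-\rangle=0$. It follows that
\begin{equation}\label{eq:diag}
(\m X-\Phi)_{ii}\ge-\zeta\quad\text{for all }i,
\end{equation}
and that
\begin{equation}\label{eq:energy}
\langle\m X,\m X-\Phi\rangle
=\langle\m X+\Phi_-,\m X-\Phi_+\rangle\le9n\zeta .
\end{equation}
Let $\Gamma_{ij}=1-\cos((i-j)\theta)$, and let $\circ$ denote the entrywise
product. By \eqref{eq:lift} and \eqref{eq:three},
\begin{equation}\label{eq:expand}
\m X-\Phi=\bs\Gamma\circ\m X+\tau\bs\Omega\m X\bs\Omega^{\mathsf T}
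-\tau\kappa\m I+\m BE(\m X)\m B^{\mathsf T}.
\end{equation}
Here $\Gamma_{ii}=0$, and $\Gamma_{ij}\ge\theta^2/3$ for $i\ne j$ because
$n\theta\le1$.

\subsubsection{The solution is small and nearly diagonal}
Put $\m Z=\m X/\kappa=\diag(\m z)+\m Z'$, $\sigma=\tr\m Z$ and
$\omega=\|\m Z'\|_F$. Since $\m Z\succeq0$, we have $\m z\ge0$, and both
$\|\m z\|_2$ and $\omega$ are at most $\sigma$. The diagonal part contributes
exactly $\m z^{\mathsf T}\m W\m z$ to
$\langle\m Z,\bs\Omega\m Z\bs\Omega^{\mathsf T}\rangle$. Each of the three
other terms is at most $3n^2\sigma\omega$ in absolute value.

Let $\beta=\theta^2/(3\tau)=400n^4/\xi^2$. Insert \eqref{eq:expand} into
\eqref{eq:energy}, drop the remainder by \eqref{eq:sign}, and divide by
$\tau\kappa^2$:
\[
\beta\omega^2-9n^2\sigma\omega+\m z^{\mathsf T}\m W\m z\le\sigma+\xi/2 .
\]
As $9n^2\sigma\omega\le\beta\omega^2/2+\xi^2\sigma^2/9$, this gives
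\begin{equation}\label{eq:key}
\frac{\beta\omega^2}{2}+\m z^{\mathsf T}\m W\m z
\le\sigma+\frac\xi2+\frac{\xi^2\sigma^2}{9}.
\end{equation}
Since $\m z^{\mathsf T}\m W\m z\ge\sigma^2$ and $\xi\le1/1200$, we get
\[
0\le\beta\omega^2/2\le\sigma-0.99\,\sigma^2+\xi/2\le1/2 .
\]
Hence $\sigma\le2$ and $\omega\le\xi/(20n^2)$. With $\sigma\le2$,
\eqref{eq:key} also yields $\m z^{\mathsf T}\m W\m z\le\sigma+\xi$.

\subsubsection{Feasibility}
We now know that $\|\m X\|\le2\kappa$, so
$\|\m BE(\m X)\m B^{\mathsf T}\|\le150\kappa^2$. Take the $i$th diagonal entry
of \eqref{eq:expand}, apply \eqref{eq:diag}, and divide by $\tau\kappa$:
\begin{align*}
(\m W\m z)_i&\ge1-3n^2\omega-\frac{150\kappa}{\tau}-\frac{\zeta}{\tau\kappa}\\
&\ge1-\frac{3\xi}{20}-\frac\xi2-\frac\xi{18}\ge1-\xi .
\end{align*}
All three conditions in \eqref{eq:lcp} hold.

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

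We may assume that $\delta\le1$ is rational. Given a bimatrix game, use the
construction of Section~\ref{sec:two} with $t=\delta/2$. We first allow
irrational data.

\subsubsection{The network}
Let $N=3n+\lceil200n^2/\zeta\rceil$, which is polynomial in $d$. The direct
channels are
\begin{align*}
\m H_{11}&=\diag(5\m I-\m C\otimes\m I_n,\ \m I_{N-3n})^{-1/2},\\
\m H_{22}&=\diag(5\m I-\m D,\ \m I_{N-n})^{-1/2}.
\end{align*}
Their singular values lie in $[6^{-1/2},1]$. Let $\m G_{21}$ and $\m G_{12}$ be
the $N\times N$ matrices with $\m A$ and $\m B$, respectively, in the upper
left corner and zeros elsewhere. Put $\m H_{jk}=\m H_{kk}\m G_{jk}$. The cross
channels have norm less than $3/2$, and
\[
\rho=\|\m A\|\,\|\m B\|\le\sqrt{1+2t^2}\,\Big(1+\frac{t^2}{1000}\Big)
\le1+\frac\delta2 .
\]
Let $\psi_1(\mu)=\mu\log\mu-\mu+1$ and $\Pc=N\psi_1(5)$, where
$4<\psi_1(5)<5$. Take $\Pm=6N$ in the EE game and $\Pm=4N$ in the rate game.

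For a feasible profile, let $\m X$ be the leading $n\times n$ block of $\m Q_2$
and $\m Y$ the leading $3n\times3n$ block of $\m Q_1$. Then
\begin{align*}
\m R_1&=\diag(5\m I-\m C\otimes\m I+\m A\m X\m A^{\mathsf T},\ \m I),\\
\m R_2&=\diag(5\m I-\m D+\m B\m Y\m B^{\mathsf T},\ \m I).
\end{align*}

\subsubsection{The water levels}
Each $\m R_k$ has all eigenvalues at least $1$, and at least $N-3n$ of them
equal $1$. In the rate game, the level $\mu$ of a best response thus satisfies
\[
(N-3n)(\mu-1)\le4N\le N(\mu-1).
\]
In the EE game, the root of $\psi(\mu)=\Pc$ satisfies
\[
(N-3n)\psi_1(\mu)\le N\psi_1(5)\le N\psi_1(\mu),
\]
and $\psi_1'\ge\log5$ on $[5,\infty)$. In both cases
\begin{equation}\label{eq:level}
0\le\mu-5\le\frac{12n}{N-3n}\le\frac{\zeta}{8\sqrt{3n}} .
\end{equation}
In the EE game the resulting power is at most $5N<\Pm$. By
Lemma~\ref{lem:basic}(a), the root is the level of the best response.

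\subsubsection{Decoding}
Let $\m Q$ be an $N^{-5}$-NE. We have $\|\m R_k\|+\Pm\le24N$ and
$1+\Pc+\Pm\le12N$. By Lemma~\ref{lem:basic}(b), each $\m Q_k$ is within
$120/N\le\zeta/5$ of its best response. Taking leading blocks and using
\eqref{eq:level}, we get
\begin{align*}
\|\m Y-F(\m X)\|_F&\le\zeta/5+\zeta/8\le\zeta/3,\\
\|\m X-(\m D-\m B\m Y\m B^{\mathsf T})_+\|_F&\le\zeta/3 .
\end{align*}
Hence $\|\m X-\Phi(\m X)_+\|_F\le(1+\|\m B\|^2)\zeta/3\le\zeta$. By
Lemmas~\ref{lem:core} and~\ref{lem:lcp}, normalizing the two halves of the
diagonal of $\m X$ solves the bimatrix game to accuracy $1/d$.

\subsubsection{Rounding}
Round the channels and $\Pc$ to rationals. By Lemma~\ref{lem:basic}(c),
inverse-polynomial precision suffices to change every utility by at most
$N^{-5}/4$. The direct channels are well conditioned, so such precision also
keeps $\rho\le1+\delta$ and the other stated bounds. An $N^{-6}$-NE of the
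rounded network is an $N^{-5}$-NE of the original one. A2 holds with $L=6N$,
and the reduction takes polynomial time.

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

We reduce from \textsc{Pure-Circuit}, which is PPAD-complete
\cite[Thm.~2.1]{pure}. An instance is a circuit, possibly with cycles, in which
every node is the output of exactly one gate. A solution assigns a value in
$\{0,1,\bot\}$ to each node, subject to the following rules.
\begin{itemize}
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either
input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in
$\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
We build the gates from threshold elements, as \cite{pure} does for threshold
games.

\subsubsection{Constants}
Take $\Pc=1$ and $\Pm=3$. For $0<x\le1$, define $f(x)$ by
\[
\int_0^{f(x)}\log(1+y/x)\,dy=1 .
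\]
The function $f$ is increasing, $f(1)=e-1$, and $f(x)\to0$ as $x\to0$. In
particular $x+f(x)\le e<3$. By Lemma~\ref{lem:basic}(a), the best response to
$\m R=\diag(3,x)$ is therefore $\diag(0,f(x))$.

Choose $0<a\le\min\{1/4,\bar\rho/4\}$ so small that $40a\log(1+40/a^2)<1$. Then
$h=f(a^3)$ satisfies $40a\le h<2$. Choose $0<\nu\le1/4$ with $f(2\nu)\le h/20$,
and put $\eta=\min\{\nu,ah/40\}$.

All interference will be on the second carrier, and every nonzero $\Sigma_{kj}$
will equal $a$. We will have $\|\m R_k\|\le5$. By Lemma~\ref{lem:basic}(b), at
an $\varepsilon_0$-NE with $\varepsilon_0=\eta^2/640$ every power is within
$\eta$ of its best response. We fix such a profile.

\subsubsection{An inverter}
An inverter has a threshold $b\in[0,h]$ and one or two input links. Let
$\sigma$ be their total power on the second carrier. The inverter consists of
two new links. The first sees
\[
\m R=\diag(1,\ e-ab+a\sigma),
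\]
and we call its power on the second carrier $q$. The second sees
$\m R=\diag(3,\nu+aq)$, where $\nu+aq\le1$. Its power $y$ on the second carrier
is the output. We claim that
\begin{equation}\label{eq:inv}
\sigma\ge b\ \Rightarrow\ y\le\frac h{10},\qquad
\sigma\le b-\frac h{10}\ \Rightarrow\ y\ge\frac{9h}{10}.
\end{equation}

Suppose that $\sigma\ge b$. Since $\int_1^e\log x\,dx=1$, the first link's best
response has level $e$ and leaves the second carrier empty. Thus $q\le\eta$ and
$y\le f(2\nu)+\eta\le h/10$.

Suppose that $\sigma\le b-h/10$, and put $c=a(b-\sigma)\in[ah/10,1/2]$. The
root $\mu$ of $\psi(\mu)=1$ for the first link lies in $(e-c,e)$, and the
resulting power is below $\Pm$. The equation $\psi(\mu)=1$ gives
\[
\frac{e-\mu}2\le\int_\mu^e\log x\,dx
=\int_{e-c}^\mu\log\frac{x}{e-c}\,dx\le\frac{c^2}2 .
\]
The best response on the second carrier is thus
$\mu-e+c\ge c-c^2\ge ah/20$. Hence $q\ge ah/40$, so $\nu+aq\ge a^3$ and
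$y\ge h-\eta\ge9h/10$. This proves \eqref{eq:inv}.

\subsubsection{The gates}
Represent each node by the output $y$ of an inverter. Read it as $0$ if
$y\le h/10$, as $1$ if $y\ge9h/10$, and as $\bot$ otherwise. By \eqref{eq:inv},
an inverter with $b=h/2$ is a NOR gate if it has two inputs. If it has one
input, it exchanges $0$ and $1$.

For PURIFY, feed the input $y$ to two inverters with thresholds $0.3h$ and
$0.7h$, and follow each by an inverter with threshold $h/2$. The first output
is $1$ if $y\ge0.3h$ and $0$ if $y\le0.2h$. The second is $1$ if $y\ge0.7h$ and
$0$ if $y\le0.6h$. Values in $\{0,1\}$ are therefore copied, and at least one
output is always in $\{0,1\}$.

So every $\varepsilon_0$-NE yields a solution. The row sums of $\bs\Sigma$ are
at most $2a\le\bar\rho/2$. The nonzero channel gains take finitely many values,
which depend only on $\bar\rho$. Round them to rationals so that the row sums
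stay below $\bar\rho$ and all utilities change by at most $\varepsilon_0/4$.
Constant precision suffices by Lemma~\ref{lem:basic}(c), as each receiver has
at most two interferers. The theorem follows with
$\varepsilon=\varepsilon_0/2$.

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

The stopping test accepts only $\varepsilon$-NE, and it accepts every
$\varepsilon/2$-NE. We show that one phase in each cycle ends at an
$\varepsilon/2$-NE with probability at least $3/4$.

Take $\alpha=\varepsilon/(8SNL)$. Multiplying the direct channels by
$(1-\alpha)^{-1/2}$ replaces $\m R_k$ with $(1-\alpha)\m R_k$. This increases
each rate by an amount in $[0,2SN\alpha]$, and each utility by an amount in
$[0,\varepsilon/4]$. A NE $\m Q^*$ of the modified game is therefore an
$\varepsilon/4$-NE of the original game. With $\pi_k^*=\tr\m Q_k^*$ and
$\m R_k^*=\m R_k(\m Q^*)$, it satisfies
$\m Q_k^*=\WF_{\pi_k^*}((1-\alpha)\m R_k^*)$.

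Consider a phase with $|\pi_k-\pi_k^*|\le\Delta$ for all $k$. We adapt the
weighted contraction argument of \cite{unified,iwfa}. Put
\[
\m w=\big(\m I-(1-\tfrac\alpha2)\bs\Sigma\big)^{-1}\m 1
=\sum_{i\ge0}(1-\tfrac\alpha2)^i\bs\Sigma^i\m 1 ,
\]
which converges because $\rho\le1$. Then $\m w\ge\m 1$ and
$(1-\alpha/2)\bs\Sigma\m w\le\m w$, so
\begin{equation}\label{eq:weights}
(1-\alpha)\bs\Sigma\m w\le(1-\alpha/2)\m w .
\end{equation}
The matrix being inverted has entries of modulus at most $L^4$ and eigenvalues
of modulus at least $\alpha/2$. By Cramer's rule,
$w_k\le\bar w=K!\,(2L^4/\alpha)^K$.

By \eqref{eq:wflip} and the definition of $\bs\Sigma$,
\begin{align}
\|\m Q_j(\ell)-\m Q_j^*\|_F
&\le(1-\alpha)\|\widehat{\m R}_j(\ell)-\m R_j^*\|_F+\Delta,\label{eq:Qerr}\\
\|\m R_k(\m Q(\ell))-\m R_k^*\|_F
&\le\sum_j\Sigma_{kj}\|\m Q_j(\ell)-\m Q_j^*\|_F .\nonumber
\end{align}
Define
\[
e_\ell=\max_k\frac1{w_k}
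\Big(\mathbb E\|\widehat{\m R}_k(\ell)-\m R_k^*\|_F^2\Big)^{1/2}.
\]
Under S1 and under S2, each entry is overwritten with probability $p$,
independently of the past. Hence
\begin{align*}
\mathbb E\|\widehat{\m R}_k(\ell+1)-\m R_k^*\|_F^2
={}&(1-p)\,\mathbb E\|\widehat{\m R}_k(\ell)-\m R_k^*\|_F^2\\
&+p\,\mathbb E\|\m R_k(\m Q(\ell))-\m R_k^*\|_F^2 .
\end{align*}
Minkowski's inequality and \eqref{eq:weights} now give
\begin{align*}
e_{\ell+1}&\le\sqrt{1-p+p(1-\alpha/2)^2}\;e_\ell+KL^4\Delta\\
&\le(1-p\alpha/4)\,e_\ell+KL^4\Delta .
\end{align*}
Thus $e_T\le\exp(-p\alpha T/4)\,e_0+4KL^4\Delta/(p\alpha)$, where
$e_0=O^*(1)$.

By \eqref{eq:Qerr}, the root mean square of
$\sum_k\|\m Q_k(T)-\m Q_k^*\|_F$ is at most $K(\bar we_T+\Delta)$. The regrets
are Lipschitz for this distance with some constant $c=O^*(1)$. We can choose
$T$ and $1/\Delta$ of size $(KSNL/(p\varepsilon))^{O(K)}$ so that
$K(\bar we_T+\Delta)\le\varepsilon/(8c)$. By Chebyshev's inequality, the
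distance is then at most $\varepsilon/(4c)$ with probability at least $3/4$,
and with certainty if $p=1$. In that event $\m Q(T)$ is an $\varepsilon/2$-NE.

A cycle has at most $(1+L/\Delta)^K$ phases, and the expected number of cycles
is at most $4/3$. Computing the actions and the fed-back entries to precision
$\Delta$ only adds terms $O^*(\Delta)$ to the recursion, so the bound also
holds in finite precision.

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}

Let $\m Q^*$ be a NE, with levels $\mu_k^*$, powers $\pi_k^*$ and rates
$r_k^*$. The levels lie in $[L^{-2},KL^5+L]$. Enumerate all $\bs\mu$ on a grid
of mesh $\Delta$ in this range. One of them is within $\Delta$ of $\bs\mu^*$ in
every coordinate.

Let $\mathcal N$ be the set of $N\times N$ positive semidefinite matrices of
trace at most $\Pm$ whose entries have real and imaginary parts in
$\Delta\mathbb Z$. There is a feasible profile $\m Q^\circ$, with blocks in
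$\mathcal N$, at distance $O^*(\Delta)$ from $\m Q^*$. To obtain it, multiply
$\m Q^*$ by $1-3SN^2L\Delta$, add $2N\Delta\m I$, and round each entry.

For each $\bs\mu$ and each carrier $s$, list the tuples
$(\m Q_{ks})_{k=1}^K\in\mathcal N^K$ for which
\begin{equation}\label{eq:adm}
\|\m Q_{ks}-(\mu_k\m I-\m R_{ks})_+\|_F\le c\Delta\quad\text{for all }k.
\end{equation}
Here $\m R_{ks}$ is the $s$th block of $\m R_k$, which depends only on the
tuple. We take $c=O^*(1)$ so large that $\m Q^\circ$ satisfies \eqref{eq:adm}
with $c/2$ in place of $c$ at the grid point near $\bs\mu^*$. The test may then
be evaluated approximately.

Label each tuple by its $K$ traces and its $K$ rates on that carrier, the rates
being rounded to $\Delta\mathbb Z$. Process the carriers in order, choosing one
listed tuple on each. For every attainable sum of labels, keep one partial
profile. There are $(KSNL/\Delta)^{O(K)}$ sums and grid points, and
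$(KSNL/\Delta)^{O(KN^2)}$ tuples. At the end, apply the stopping test of
Section~\ref{sec:easy} to every feasible profile that was kept.

It remains to show that some profile passes. At the grid point near $\bs\mu^*$,
a profile $\m Q'$ with the same label sum as $\m Q^\circ$ is kept. It is
feasible, and its powers and rates are within $O^*(\Delta)$ of those of
$\m Q^*$. By \eqref{eq:adm}, $\m Q'_k$ is within $O^*(\Delta)$ of the maximizer
of $r_k(\m Z,\m Q'_{-k})-\tr\m Z/\mu_k$. Hence every feasible $\m Z$, of trace
$\pi$, satisfies
\[
u_k(\m Z,\m Q'_{-k})\le
\frac{r_k^*+(\pi-\pi_k^*)/\mu_k^*}{\Pc+\pi}+O^*(\Delta).
\]
The derivative of this fraction in $\pi$ has the sign of
$\Pc+\pi_k^*-\mu_k^*r_k^*$. By Appendix~\ref{app:basic}, this number is either
zero, or positive with $\pi_k^*=\Pm$. In both cases the fraction is largest at
$\pi=\pi_k^*$, where it equals $u_k(\m Q^*)=u_k(\m Q')+O^*(\Delta)$. So
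$\m Q'$ has regret $O^*(\Delta)$, which is at most $\varepsilon/2$ for a
suitable $\Delta=\varepsilon/(KSNL)^{O(1)}$.

\subsection{Membership in PPAD}\label{app:member}

Let $\Pi$ be the projection onto the feasible profiles, and put
$\Psi(\m Q)=\Pi\big(\m Q+(\nabla_ku_k(\m Q))_{k=1}^K\big)$. If $\m Q$ is
feasible and $\|\Psi(\m Q)-\m Q\|_F\le2\Delta$, the optimality condition for
the projection gives
$\langle\nabla_ku_k(\m Q),\m Z-\m Q_k\rangle\le O^*(\Delta)$ for all feasible
$\m Z$. By concavity of the rate,
\[
u_k(\m Z,\m Q_{-k})-u_k(\m Q)\le
\frac{\Pc+\tr\m Q_k}{\Pc+\tr\m Z}
\langle\nabla_ku_k(\m Q),\m Z-\m Q_k\rangle .
\]
All regrets at $\m Q$ are thus $O^*(\Delta)$.

The map $\Psi\circ\Pi$ sends a cube containing the feasible profiles into
itself. If it moves a point by at most $\Delta$, the projection of that point
satisfies the condition above. Finding a point of small displacement is in PPAD
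for self-maps of a cube that are computable in polynomial time and have a
polynomial Lipschitz constant \cite{papa,ey}. The map $\Psi\circ\Pi$ is
$O^*(1)$-Lipschitz, and piecewise-linear interpolation of its rounded values on
a fine grid approximates it uniformly by such a map. Rounding the solution as in
Appendix~\ref{app:few} gives a feasible rational $\varepsilon$-NE.

\end{document}
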